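# Nonstationary Latent Bandits with Irreversible Treatment

Claude

*Autonomous unpublished manuscript*

## Abstract

Panel-data bandits remove a latent, time-varying baseline by exploiting the low rank of the agent-time reward matrix. The estimators they borrow were built largely for staggered adoption, where a treated unit stays treated, yet the bandit algorithms move agents on and off treatment at will. We ask what the latent factors cost when treatment cannot be withdrawn. Consider $N$ agents, $T$ rounds, a common treatment effect, and a bounded baseline of rank $r\lesssim\min\{N,T/\log^3T\}$. We show that the minimax regret is of order $\sqrt{rNT}$ plus a term proportional to the effect size, which we determine up to a logarithm. Latent factors alone, or irreversibility alone, leave the first term at $\sqrt{NT}$. Our algorithm runs in polynomial time, does not know the rank, and needs no incoherence, factor-strength or margin condition. For effects that are linear in $d$ covariates and $T\le N$, the first term becomes $\sqrt{drNT}$ up to logarithms.

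## 1 Introduction

In a multi-agent bandit, a decision-maker repeatedly assigns actions to a population and learns from the rewards. The paper *Nonstationary Latent Bandits* (henceforth NLB) views these rewards as panel data. It assumes that the agent-time matrices have low rank, completes them as in Athey et al. (2021), and explores by changing actions at random. In many applications of panel methods, that kind of exploration is unavailable.

**Example 1: Regional launches.** A platform introduces a benefit city by city. Demand follows unobserved shared trends, and an announced benefit cannot be retracted.

**Example 2: Stepped-wedge trials.** A health system retrains hospitals in sequence. Outcomes follow seasonal and epidemic cycles, and training cannot be undone.

How much regret is unavoidable in such a rollout? Two difficulties interact.

**Challenge 1: Unequal mistakes.** Delaying a helpful treatment costs the whole population for the length of the delay. Trying a harmful one costs the adopters for the rest of the horizon.

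**Challenge 2: Adoption resembles a latent trend.** Each agent's treatment path is a single step, and a matrix of steps is well approximated by a low-rank matrix. The baseline can therefore imitate most of the treatment signal.

**Contributions.** First, we give a policy with regret $O\{\sqrt{rNT}+|\tau|(N+T)\log(NT)\}$, where $\tau$ is the effect. Its only inputs are $N$ and $T$.

Second, we prove a lower bound that matches $\sqrt{rNT}$ up to a constant. Reversible policies attain $\sqrt{NT}$ at every rank, so the factor $\sqrt r$ comes from the combination of the two challenges.

Third, we treat heterogeneous linear effects, with upper and lower bounds that agree up to logarithms.

## 2 Related Work

**Bandits on panel data.** NLB proves sublinear regret under a margin condition and conjectures that a dependence on $\sqrt{NT}$ is unavoidable. Farias et al. (2022) obtain regret $O(r\sqrt T\log T)$ for one experimental unit with $\Omega(T)$ permanent controls. Both rely on reversing treatment.

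**Staggered adoption.** Xiong et al. (2019) study the closest model, with a constant effect, a low-rank baseline and irreversible adoption. They minimize estimation variance under random factors and show that a linearly growing treated fraction is optimal. We use that schedule as a reference path, but minimize regret against arbitrary factors. Farias et al. (2021), Yan and Wainwright (2024) and Bordino et al. (2026) study estimation for a given treatment pattern. Laiho et al. (2025) study Bayesian learning from irreversible expansion, and Li et al. (2023) study phased release under a risk budget. We know of no earlier minimax regret bound for irreversible adoption in a low-rank panel.

**Limited switching.** Our lower bound adapts the multi-scale random walk that Dekel et al. (2014) introduced for bandits with switching costs. Gan (2026) determines the exact order for that problem by comparing averages around a random switching time. These works concern one agent who may switch repeatedly.

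**Borrowed tools.** We use random adoption dates (Athey and Imbens, 2022), placebo dates (Abadie et al., 2015), spectral denoising of donors (Amjad et al., 2018), and exchangeability arguments for leverage scores (Cohen et al., 2015).

## 3 Framework

There are $N\ge2$ agents and $T\ge2$ rounds. In each round, the decision-maker sees all past data and chooses $A_{i,t}\in\{0,1\}$ for every agent, possibly at random.

**A 1** (Rewards). The rewards are
$$R_{i,t}=M_{i,t}+\tau_iA_{i,t}+\varepsilon_{i,t}.$$
The unknown matrix $\mathbf M$ is fixed in advance, has entries in $[-1,1]$, and has rank at most $r$, where $r\ge1$. The $\varepsilon_{i,t}$ are independent, centered and 1-sub-Gaussian, and do not depend on the actions. The effects satisfy $|\tau_i|\le\bar\tau\le1$.

**A 2** (Irreversibility). For every agent, $A_{i,1}\le\dots\le A_{i,T}$.

The dynamic regret is
$$\mathcal R_{N,T}=\sum_{i,t}|\tau_i|\,\mathbf I\big[A_{i,t}\ne\mathbf I\{\tau_i>0\}\big].$$
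The optimal actions satisfy A2, so the benchmark is the same as in the unconstrained problem.

Until Section 6 we take $\tau_i=\tau$, as in Theorem 1 of NLB. We write $c,C,C_0,C_1$ for positive universal constants, $\|\cdot\|$ for Euclidean and operator norms, and $\psi(x)=\max\{-1,\min(x,1)\}$.

## 4 Staggered Causal Bandits

### 4.1 Identification from a Single Adoption

A *probe* takes a pool $U$ of $u\ge2^{14}$ untreated agents, a cohort size $k\le u/2$, and a window of $n\ge256$ rounds, where $n$ is a power of two.

**Design.** Draw a uniform donor set $\mathcal D\subset U$ of size $2\lfloor u/4\rfloor$. Put $V=U\setminus\mathcal D$, and draw a uniform cohort $G\subset V$ of size $k$. Every $i\in V$ draws two independent uniform rounds of the window, an adoption date and a placebo date. Only members of $G$ actually adopt.

**Contrasts.** A scale $q\in\{1,2,4,\dots\}$ is *admissible* if $q\le\min(n/256,\,u/2^{14})$. At scale $q$, cut the window into $m=64q$ equal blocks. Define $\boldsymbol Z_i\in\mathbb R^m$ by taking, in each block, the mean reward over its last quarter minus the mean over its first quarter. Let $\boldsymbol z_i$ be the same vector computed from the untreated outcomes $M_{i,t}+\varepsilon_{i,t}$.

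Stack the donors' vectors as rows. Let $\sigma_q$ be the $q$th largest singular value of this scale-$q$ matrix. Let $\mathbf P$ project onto its top $q-1$ right singular vectors, and put $\mathbf Q=\mathbf I-\mathbf P$.

**Reports.** Let $J$ and $J'$ be the blocks containing agent $i$'s adoption and placebo dates. Set $\iota_i=1$ if the adoption date lies in the middle half of its block, $J\ne J'$, and $P_{JJ},P_{J'J'}\le1/4$. In that case put $\mathbf F=[\boldsymbol e_J,\boldsymbol e_{J'}]$ and
$$X_i=(1,-1)(\mathbf F'\mathbf Q\mathbf F)^{-1}\mathbf F'\mathbf Q\boldsymbol Z_i .$$
Otherwise set $\iota_i=X_i=0$. For $i\in V\setminus G$, these symbols denote the report that $i$ would have made if selected.

**Lemma 1** (Identification). *Let $\mathcal F$ be generated by the history before the window, the donor set, and all noise in the window. At any $\mathcal F$-measurable admissible scale, $X_i=\iota_i\tau_i+W_i$. Given $\mathcal F$, the pairs $(\iota_i,W_i)$, $i\in V$, are independent of each other and of $G$, and*
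$$(\iota_i,W_i)\overset d=(\iota_i,-W_i),\qquad \Pr(\iota_i=1)\ge\tfrac25,\qquad \mathbb EW_i^2\le\frac{8\|\mathbf Q\boldsymbol z_i\|^2}{m}.$$

The proof is in Appendix A.1. The error $W_i$ is exactly symmetric however poorly the factors are estimated. Weak factors can therefore increase its spread but cannot bias it.

### 4.2 The Rollout Algorithm

After each probe, the algorithm either enlarges the cohort and shortens the window, or does the reverse. Weak evidence steers it toward the linear schedule $k/N=n/T$.

---

**Algorithm 1** Grow-or-Wait

Start with $(k,n)=(2^{18},256)$ and repeat:

- **Step 1.** If fewer than $n$ rounds remain, stop and make no further changes.
- **Step 2.** If the number already treated plus $k$ exceeds $N/2$, treat everyone and stop.
- **Step 3.** Run a $(k,n)$ probe on all untreated agents. Use the admissible scale $q$ that minimizes $\sigma_q$, and compute
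$$a=n^{-1/2}+128\,\sigma_q/\sqrt u,\qquad \Sigma=k^{-1/2}\sum_{i\in G}\psi(X_i/a).$$
- **Step 4.** Set $\theta=8$ if $k/N>n/T$, and $\theta=-8$ otherwise.
- **Step 5.** If $\Sigma>\theta$, *grow*: $(k,n)\leftarrow(8k,\max\{n/2,256\})$. Otherwise *wait*: $(k,n)\leftarrow(\max\{k/2,2^{18}\},8n)$.

---

## 5 Regret Analysis

**Theorem 1** (Regret Bound for Grow-or-Wait). *Under A1 with a common effect $\tau$ and $r\le2^{-16}N$, Algorithm 1 satisfies A2 and*
$$\mathbb E\mathcal R_{N,T}\le C\sqrt{rNT}+C|\tau|(N+T)\log(NT).$$

Appendix A.2 gives the proof. A probe costs about $|\tau|Nn$ if the treatment helps and $|\tau|Tk$ if it harms. It detects the sign of $\tau$ once $\tau^2kn\gtrsim r$. The update makes the relevant cost contract in expectation, except on steps whose costs are dominated by a geometric series. This is why the first term has no logarithm.

**Theorem 2** (Lower Bound). *Let $\rho=\min\{r,T/\log^3(eT)\}$. For every policy satisfying A2, some instance of A1 with a common effect and Gaussian noise has*
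$$\mathbb E\mathcal R_{N,T}\ge c\min\big\{\bar\tau NT,\ \sqrt{\rho NT}+\bar\tau(N+T)\big\}.$$

Appendix A.3 gives the proof. It constructs a baseline under which an agent's entire history is worth only $O(T/r+\log^3T)$ direct observations of $\tau$, however its adoption date is chosen.

Suppose $r\le\min\{2^{-16}N,\,T/\log^3(eT)\}$. Since regret never exceeds $\bar\tau NT$, the two theorems agree within a factor $O\{\log(NT)\}$ for every $\bar\tau$. **The minimax regret is $\Theta(\sqrt{rNT})$** whenever
$$\sqrt{\frac r{NT}}\le\bar\tau\le\frac{\sqrt{rNT}}{(N+T)\log(NT)}.$$
This range includes $N=T$ and $\bar\tau=1$ once $r\ge16\log^2N$.

The next proposition supplies two comparisons. Part (a) is a routine use of action centering (Greenewald et al., 2017).

**Proposition 1.** *(a) Without A2, one policy has $\mathbb E\mathcal R_{N,T}\le26\sqrt{NT}+|\tau|N$ at every rank.*

*(b) Under A2, with $N=T$, $\mathbf M=0$, Gaussian noise and $\tau\in\{-1,1\}$, the minimax regret divided by $N$ tends to infinity.*

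The proof is in Appendix A.4. By (a), rank does not affect the rate when treatment is reversible. By (b), the logarithm in Theorem 1 cannot be replaced by a constant.

## 6 Extensions

Now let $\tau_i=\boldsymbol x_i'\boldsymbol\beta$, with arbitrary known covariates $\boldsymbol x_i\in\mathbb R^d$ and $d\le N$. The treatment may help some agents and harm others. In this section $r$ and $\bar\tau$ are known. Put $\Lambda=\lceil4\log(2NT)\rceil$, and let $q^*$ be the smallest power of two exceeding $r$. The constant $C_1$ comes from Lemma 5.

---

**Algorithm 2** Contextual Rollout

Initially all agents are undecided. For $\delta=\bar\tau,\bar\tau/2,\dots$, while undecided agents remain, run a phase. Let $U$ be the undecided agents, and let $n$ be the smallest power of two that is at least $\max\{256,\delta^{-1}\sqrt{\Lambda drT/N}\}$. While $u=|U|>0$:

- **Step 1.** If fewer than $n$ rounds remain, stop the algorithm.
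- **Step 2.** Set $a^2=512C_1(r/n+r/u)$, $B=\lceil4096\Lambda(1+a^2/\delta^2)\rceil$ and $k=128dB$. If $u<4k$, treat all of $U$ and end the phase.
- **Step 3.** Run a $(k,n)$ probe on $U$, at scale $q^*$ if admissible and scale 1 otherwise. Split $G$ at random into $B$ batches of size $128d$.
- **Step 4.** For each $i\in V\setminus G$ and batch $b$, find the minimum-norm solution of $\boldsymbol x_i=\sum_{j\in b}w_j\iota_j\boldsymbol x_j$, and put $\widehat\tau_i^{\,b}=\sum_{j\in b}w_jX_j$. Skip batches with no solution. Define
$$\Phi_i(\theta)=\sum_b\psi\{(\widehat\tau_i^{\,b}-\theta)/a\},\qquad I_i=\{\theta:|\Phi_i(\theta)|\le\sqrt{\Lambda B}\}.$$
- **Step 5.** Remove the treated cohort $G$ from $U$. Also remove each $i$ whose interval $I_i$ has length at most $\delta/2$. Treat such an agent if $I_i\subset(0,\infty)$, leave it untreated forever if $I_i\subset(-\infty,0)$, and otherwise keep it undecided for the next phase.

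---

**Theorem 3** (Contextual Regret). *Under A1 with linear effects, Algorithm 2 satisfies A2, runs in polynomial time, and has*
$$\mathbb E\mathcal R_{N,T}\le C\big\{\sqrt{drT(N+T)}+\bar\tau(N+dT)\big\}\log^{5/2}(NT).$$
*Conversely, there are covariates for which every policy satisfying A2 has worst-case expected regret at least*
$$c\min\big\{\bar\tau NT,\ \sqrt{d\rho NT}+\bar\tau(N+dT)\big\}.$$

The proofs are in Appendices A.5 and A.3. For $r\le T\le N$, which covers the regime analyzed in NLB, the bounds agree up to logarithms. At $d=N$ the lower bound is linear in $NT$, so irreversible learning requires some structure shared across agents.

## 7 Discussion and Open Questions

Irreversibility brings the rank of the baseline into the regret, at a price of $\sqrt r$. Two gaps remain for a common effect. The exact factor on $\bar\tau(N+T)$ is unbounded but at most logarithmic. Our constant-factor result also excludes ranks above $2^{-16}N$ or $T/\log^3(eT)$.

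The symmetry in Lemma 1 requires that treatment only shift the reward distribution, so carryover effects and arm-dependent noise would need another argument. We have not optimized the constants or run experiments.

## A Proofs

### A.1 Proof of Lemma 1 and Preliminary Facts

*Proof of Lemma 1.* Condition on $\mathcal F$. Each pair $(\iota_i,W_i)$ depends only on agent $i$'s two dates, which gives the independence claims.

If $\iota_i=1$, then $\boldsymbol Z_i=\boldsymbol z_i+\tau_i\boldsymbol e_J$. Moreover $\mathbf F'\mathbf Q\mathbf F\succeq\mathbf I/2$, because $\mathbf F'\mathbf P\mathbf F$ is positive semidefinite with trace at most $1/2$. Hence $X_i=\tau_i+W_i$, where
$$W_i=(1,-1)(\mathbf F'\mathbf Q\mathbf F)^{-1}\mathbf F'\mathbf Q\boldsymbol z_i,\qquad W_i^2\le8\{(\mathbf Q\boldsymbol z_i)_J^2+(\mathbf Q\boldsymbol z_i)_{J'}^2\}.$$
If $\iota_i=0$, then $W_i=0$.

The blocks $J,J'$ are independent and uniform. The middle-half event has probability $1/2$ and is independent of them. This gives the second-moment bound. Swapping $J$ and $J'$ preserves $\iota_i$ and negates $W_i$.

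Finally, $\operatorname{tr}\mathbf P<q$ implies $\Pr(P_{JJ}>1/4)\le1/16$. Thus $\Pr(\iota_i=1)\ge\frac12(1-\frac1{64}-\frac18)\ge\frac25$. ∎

We use three further facts. First, suppose $(\iota,W)\overset d=(\iota,-W)$ and $x\ge0$. Since $\psi$ is odd and nondecreasing,
$$\mathbb E\Big\{\iota\,\psi\Big(\frac{x+W}a\Big)\Big\}=\frac12\mathbb E\Big[\iota\Big\{\psi\Big(\frac{W+x}a\Big)-\psi\Big(\frac{W-x}a\Big)\Big\}\Big]\ge\frac12\Pr(\iota=1,|W|\le a)\min\Big(\frac xa,1\Big).\tag{1}$$

Second, at a fixed admissible scale, the matrix with rows $\boldsymbol z_i'$, $i\in U$, equals $\mathbf H+\mathbf E$. Here $\mathbf H$ has rank at most $r$ and entries in $[-2,2]$. The entries of $\mathbf E$ are independent, centered and sub-Gaussian with variance proxy $512q/n$. A $u\times m$ matrix with independent centered sub-Gaussian entries of proxy $v$ has expected squared norm at most $Cv(u+m)$ (Vershynin, 2018, Theorem 4.4.5). As $m\le u$,
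$$\mathbb E\|\mathbf E\|^2\le Cqu/n.\tag{2}$$

Third, we need the standard leave-one-out identity.

**Lemma 2.** *Let $\boldsymbol\Pi$ project onto the column space of a matrix with rows $\boldsymbol v_j'$, where $\boldsymbol v_j\in\mathbb R^m$. Then $\sum_i\Pi_{ii}\le m$. If $\Pi_{ii}\le1/2$, the minimum-norm solution of $\boldsymbol v_i=\sum_{j\ne i}w_j\boldsymbol v_j$ is $w_j=\Pi_{ij}/(1-\Pi_{ii})$, and $\|\boldsymbol w\|^2\le2\Pi_{ii}$.*

*Proof.* The trace of $\boldsymbol\Pi$ is its rank. The identities $\boldsymbol v_i=\sum_j\Pi_{ij}\boldsymbol v_j$ and $\sum_j\Pi_{ij}^2=\Pi_{ii}$ show that $\boldsymbol w$ is a solution with squared norm $\Pi_{ii}/(1-\Pi_{ii})$. It has the form $w_j=\boldsymbol v_j'\boldsymbol y$ for some $\boldsymbol y$, so it is orthogonal to every homogeneous solution. ∎

### A.2 Proof of Theorem 1

Fix an admissible scale and put $\gamma=128m/u\le1$. Say that a set $S$ *covers* $i$ if $\boldsymbol z_i=\sum_{j\in S}w_j\boldsymbol z_j$ for some $\boldsymbol w$ with $\|\boldsymbol w\|^2\le\gamma$.

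**Lemma 3.** *For any fixed vectors $\boldsymbol z_i$, the donors cover at least half of $V$ with probability at least $1-2e^{-u/1024}$.*

*Proof.* Order $U$ at random as $i_1,\dots,i_u$. Let $S_t=\{i_1,\dots,i_t\}$, $p=\lfloor u/4\rfloor\ge u/8$ and $\mathcal D=S_{2p}$. Let $\chi_t$ indicate that $S_{t-1}$ fails to cover $i_t$.

Let $v_t$ count the agents outside $S_t$ that $S_t$ fails to cover. This count is nonincreasing, and
$$\mathbb E(\chi_t\mid i_1,\dots,i_{t-1})\ge v_{t-1}/u.$$

Now reveal the order backward. By Lemma 2, a member of $S_t$ that the other members fail to cover has $\Pi_{ii}>\gamma/2$. There are at most $2m/\gamma=u/64$ such members. Hence, for $t>p$,
$$\mathbb E(\chi_t\mid S_t,i_{t+1},\dots,i_u)\le1/8.$$

Apply the Azuma–Hoeffding inequality in each direction. With probability at least $1-2e^{-p/128}$,
$$\frac{p\,v_{2p}}u-\frac p{16}\le\sum_{t=p+1}^{2p}\chi_t\le\frac p8+\frac p{16}.$$
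On this event, $v_{2p}\le u/4\le|V|/2$. ∎

**Lemma 4.** *Let $\tau\ne0$ and $s=\operatorname{sign}\tau$. Given the past, every probe of Algorithm 1 satisfies:*

*(a) $\Pr(s\Sigma\le-8)\le1/32$;*

*(b) if $\tau^2kn\ge C_0r$, then $\Pr(s\Sigma\le8)\le1/32$.*

*Proof.* The selected scale and $a$ are $\mathcal F$-measurable. Given $\mathcal F$, the scores $\psi(X_i/a)$ are independent, bounded by one, and sampled without replacement. Conditioning further on $G$, the law of total variance gives $\operatorname{Var}(\Sigma\mid\mathcal F)\le2$. By (1), $\mathbb E(s\Sigma\mid\mathcal F)\ge0$. Chebyshev's inequality proves (a).

For (b), condition on the noise and apply Lemma 3 at all admissible scales. The total failure probability is at most $2e^{-u/1024}\log_2u\le1/128$.

At the selected scale, a covered agent has $\|\mathbf Q\boldsymbol z_i\|^2\le\gamma\sigma_q^2$. Lemma 1 then gives
$$\mathbb E(W_i^2\mid\mathcal F)\le1024\sigma_q^2/u\le a^2/16.$$
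Therefore $\Pr(\iota_i=1,|W_i|\le a\mid\mathcal F)\ge1/4$. When half of $V$ is covered, (1) yields
$$\mathbb E(s\Sigma\mid\mathcal F)\ge\frac{\sqrt k}{16}\min(|\tau|/a,1).\tag{3}$$

It remains to bound $a$. Let $q^*\le2r$ be the smallest power of two exceeding $r$. If $n\ge512r$, then $q^*$ is admissible, since $u\ge N/2\ge2^{15}r$. At that scale, $\sigma_{q^*}\le\|\mathbf E\|$ by Weyl's inequality. If $n<512r$, use scale 1, where $\sigma_1\le16\sqrt u+\|\mathbf E\|$. The algorithm minimizes $\sigma_q$, so in both cases (2) and Markov's inequality give $a\le C\sqrt{r/n}$ with probability at least $127/128$.

Since $k\ge2^{18}$, a sufficiently large $C_0$ gives $\mathbb E(s\Sigma\mid\mathcal F)\ge24$ with probability at least $63/64$. Thus $\Pr(s\Sigma\le8)\le1/64+2/16^2<1/32$. ∎

*Proof of Theorem 1.* Assume $\tau\ne0$. Let $(k_j,n_j)$ be the $j$th requested pair, and let $\nu$ index the request at which the algorithm stops. The product $k_jn_j$ at least quadruples at every step, and it is at most $NT$ for every executed probe. Hence $\nu\le2+\log_4(NT)$.

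Put $y_j=Nn_j$ if $\tau>0$ and $y_j=Tk_j$ if $\tau<0$, and let $Y=\sum_{j\le\nu}y_j$. There are at most $\sum_{j\le\nu}n_j$ rounds in which someone is untreated. At most $2\sum_{j\le\nu}k_j$ agents are ever treated. Therefore
$$\mathcal R_{N,T}\le2|\tau|Y.$$

Call a move *wrong* if it waits when $\tau>0$ or grows when $\tau<0$. A wrong move gives $y_{j+1}=8y_j$. The other move gives $y_{j+1}\le y_j/2+y_1$.

Call step $j$ *exceptional* if $\tau^2k_jn_j<C_0r$ and $y_j=\min(Nn_j,Tk_j)$. At any other step, at least one of the following holds:

- $\tau^2k_jn_j\ge C_0r$. A wrong move requires $s\Sigma\le8$.
- $y_j>\min(Nn_j,Tk_j)$. By Step 4, a wrong move requires $s\Sigma\le-8$.

In both cases, Lemma 4 bounds the probability of a wrong move by $1/32$. The event $\{j<\nu\}$ is determined before probe $j$, and on it
$$\mathbb E(y_{j+1}\mid\text{past})\le\tfrac34y_j+y_1+8y_j\mathbf I\{j\text{ exceptional}\}.\tag{4}$$

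At an exceptional step,
$$y_j\le\sqrt{NTk_jn_j}<\sqrt{C_0rNT}/|\tau|.$$
The middle expression at least doubles with $j$, so the exceptional $y_j$ sum to at most $2\sqrt{C_0rNT}/|\tau|$. Summing (4) over $j$ gives
$$\mathbb EY\le\tfrac34\mathbb EY+y_1\mathbb E\nu+16\sqrt{C_0rNT}/|\tau|.$$
As $Y$ is bounded and $y_1\le C(N+T)$, the theorem follows. ∎

### A.3 Lower Bounds in Theorems 2 and 3

Split the agents into $d$ groups of nearly equal sizes $N_g\le2N/d$, and give group $g$ the covariate $\boldsymbol e_g$. Draw $\boldsymbol\beta$ uniformly from $\{-\Delta,\Delta\}^d$ and use standard Gaussian noise. Theorem 2 is the case $d=1$.

**The baseline.** Put $\ell=\lceil T/r\rceil$ and $h=1+\lfloor\log_2T\rfloor$. Cut time into at most $r$ consecutive blocks of length at most $\ell$, with block $j$ starting at round $t_j$. Let $p(j)$ be $j$ minus the largest power of two dividing $j$. Define
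$$S_{i,0}=0,\qquad S_{i,j}=S_{i,p(j)}+\xi_{i,j},$$
where the $\xi_{i,j}$ are independent with density $f(x)=h\cos^2(\pi hx/2)$ on $[-1/h,1/h]$. Set $M_{i,t}=S_{i,j}$ throughout block $j$. Each entry is a sum of at most $h$ increments, and there are at most $r$ distinct columns. Every realization therefore satisfies A1.

**Information per agent.** After the actions of round $t_j$ are chosen, also reveal $Y_{i,j}=S_{i,j}+\tau_iA_{i,t_j}$. Use the conventions $Y_{i,0}=A_{i,t_0}=0$. For $t$ in block $j$,
$$Y_{i,j}=Y_{i,p(j)}+\tau_i(A_{i,t_j}-A_{i,t_{p(j)}})+\xi_{i,j},$$
$$R_{i,t}=Y_{i,j}+\tau_i(A_{i,t}-A_{i,t_j})+\varepsilon_{i,t}.$$

By A2, the coefficient of $\tau_i$ in the second equation is nonzero in at most $\ell$ rounds. In the first, it is nonzero only if $p(j)<j_0\le j$, where $j_0$ is the first block that agent $i$ begins treated. The intervals $(p(j),j]$ of a given length are disjoint, so this happens at most $h$ times.

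Compare the two laws of the enlarged history obtained by flipping $\beta_g$ and fixing the other coordinates. For two densities, call $1-\int\sqrt{f_1f_2}$ their Hellinger deficit. A shift by $2\Delta$ has deficit at most $\Delta^2/2$ for a standard Gaussian. For $f$, its deficit is at most
$$\tfrac12(2\Delta)^2\|(\sqrt f)'\|_2^2=\pi^2h^2\Delta^2/2.$$

The affinity of two sequential laws is the expected product of their conditional affinities, under the law that draws each observation from the normalized geometric mean of its two conditional densities. The policy's kernels are the same under both laws. The total deficit is therefore at most the largest sum of conditional deficits along a path, which is at most
$$N_g\Delta^2(\ell+\pi^2h^3)/2.$$
Choose
$$\Delta=\min\Big[\bar\tau,\ \Big\{\frac d{8N(\ell+\pi^2h^3)}\Big\}^{1/2}\Big].$$
The deficit is then at most $1/8$, so the total variation distance is at most $1/2$.

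**Regret.** Let $\alpha_g$ be the treated fraction of group $g$'s agent-round pairs. The group's expected regrets under the two laws sum to
$$\Delta N_gT(1-\mathbb E_+\alpha_g+\mathbb E_-\alpha_g)\ge\Delta N_gT/2.$$
Averaging over $\boldsymbol\beta$ and summing over groups gives Bayes regret at least $\Delta NT/4$. Since $\ell+\pi^2h^3\le CT/\rho$, this is at least $c\min\{\bar\tau NT,\sqrt{d\rho NT}\}$.

For the remaining terms, take $\mathbf M=0$ and $\Delta=\bar\tau$. The first round costs $\bar\tau N/2$ on average. Let $\theta_g\le T$ count the rounds before group $g$'s first adoption. Its law does not depend on $\beta_g$. The group loses at least $\bar\tau\theta_g$ if $\beta_g>0$, and at least $\bar\tau(T-\theta_g)$ otherwise. The Bayes regret is thus at least $\bar\tau dT/2$. Taking the largest of the three bounds completes the proof. ∎

### A.4 Proof of Proposition 1

(a) Assume $\tau\ne0$. Assign independent fair actions, and put
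$$\zeta_t=\frac1{2\sqrt N}\sum_i(2A_{i,t}-1)R_{i,t}.$$
Once $|\sum_{s\le t}\zeta_s|\ge\sqrt T$, commit everyone according to its sign. Each summand of $\zeta_t$ equals
$$\tau/2+(2A_{i,t}-1)(M_{i,t}+\tau/2+\varepsilon_{i,t}).$$
Hence $\operatorname{sign}(\tau)\zeta_t$ is 1-sub-Gaussian about $\mu=\sqrt N|\tau|/4$.

By Ville's inequality, a wrong commitment has probability at most $e^{-2\mu\sqrt T}$. If $\mu>T^{-1/2}$, a Chernoff bound with parameter $T^{-1/2}$ shows that exploration outlasts round $t$ with probability at most $\exp\{1-t\mu/(2\sqrt T)\}$. Its expected length is then at most $1+6\sqrt T/\mu$. That bound is trivial if $\mu\le T^{-1/2}$. The regret is therefore at most
$$|\tau|N\big(1+6\sqrt T/\mu+Te^{-2\mu\sqrt T}\big)\le|\tau|N+26\sqrt{NT}.$$

(b) Fix $\kappa>0$, and suppose the expected regret is at most $\kappa N$ under both signs. Let $K_t$ be the number treated in round $t$. Under $\tau=-1$, A2 implies $\mathbb E_-K_t\le2\kappa$ for $t\le T/2$. For $t\ge0$, define
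$$b_{t+1}=2\kappa\,4^{t+2}\exp\Big(4\sum_{s\le t}b_s\Big).$$

Restricted to the event $\{K_s\le b_s\text{ for all }s\le t\}$, the likelihood ratio through round $t$ has second moment at most $\exp(4\sum_{s\le t}b_s)$ under $\tau=-1$. By the Cauchy–Schwarz and Markov inequalities, the probability under $\tau=1$ that the first violation occurs at round $t+1\le T/2$ is at most $2^{-t-2}$. These probabilities sum to at most $1/2$.

Put $t^*=\lfloor4\kappa\rfloor+1$. The $b_t$ do not depend on $N$, so $\max(t^*,b_{t^*})\le N/2$ for all large $N$. The expected regret under $\tau=1$ is then at least $t^*N/4>\kappa N$, a contradiction. ∎

### A.5 Upper Bound in Theorem 3

**Lemma 5.** *Consider a probe at scale $q^*$ if admissible, and at scale 1 otherwise. Given the past, a uniform $i\in V$ satisfies $\mathbb EW_i^2\le C_1(r/n+r/u)$.*

*Proof.* If $q^*$ is inadmissible, then $r/n+r/u\ge c$. At scale 1 we have $\mathbb E\|\boldsymbol z_i\|^2\le Cm$, so Lemma 1 suffices.

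Otherwise, apply Lemma 2 to the vectors $\boldsymbol z_j$, $j\in\mathcal D\cup\{i\}$. Given this set and the noise, $i$ is uniform in it. Thus $\Pi_{ii}$ has conditional mean at most $4m/u$.

If $\Pi_{ii}\le1/2$, then $\|\mathbf Q\boldsymbol z_i\|^2\le2\Pi_{ii}\sigma_{q^*}^2\le2\Pi_{ii}\|\mathbf E\|^2$. If $\Pi_{ii}>1/2$, use $\|\boldsymbol z_i\|^2\le8m+2\|\mathbf E\|^2$. In both cases,
$$\|\mathbf Q\boldsymbol z_i\|^2\le\Pi_{ii}(16m+4\|\mathbf E\|^2).$$
Take expectations, and use (2), $m\le128r$ and Lemma 1. ∎

**Validity.** Condition on $\mathcal F$, the batches, and all pairs $(\iota_j,|W_j|)$. The signs of the nonzero $W_j$ are then independent and fair. The errors $\widehat\tau_i^{\,b}-\tau_i=\sum_{j\in b}w_jW_j$ are therefore symmetric and independent across batches. Hoeffding's inequality gives
$$\Pr(\tau_i\notin I_i)\le2e^{-\Lambda/2}.$$
At most $NT$ intervals are formed. The event that any of them fails contributes at most $\bar\tau$ to the expected regret.

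**Progress.** Given the past, draw $i$ uniformly from $V\setminus G$. Call a batch $b$ *good* for $i$ if Step 4 has a solution and $\sum_{j\in b}w_j^2W_j^2\le a^2/2$.

Apply Lemma 2 to the vectors $\iota_j\boldsymbol x_j$, $j\in b\cup\{i\}$. Given this set and all potential reports, $i$ is uniform in it. Since $\sum_i\Pi_{ij}^2\le1$ for every $j$, Lemmas 2 and 5 give
$$\mathbb E\Pi_{ii}\le\frac1{128},\qquad\mathbb E\sum_j\Pi_{ij}^2W_j^2\le C_1\Big(\frac rn+\frac ru\Big)=\frac{a^2}{512}.$$

The batch is good whenever $\iota_i=1$, $\Pi_{ii}\le1/2$ and $\sum_j\Pi_{ij}^2W_j^2\le a^2/8$. Markov's inequality therefore gives $\Pr(b\text{ is not good},\ \iota_i=1)\le1/32$. Goodness does not involve agent $i$'s own dates, and $\iota_i=1$ has conditional probability at least $2/5$. Hence each batch fails to be good with probability at most $1/8$. With probability at least $3/4$, at least half of the batches are good for $i$.

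On that event, condition as in the validity argument. A good batch has error at most $a$ in absolute value with probability at least $1/2$. By (1), both $\Phi_i(\tau_i-\delta/4)$ and $-\Phi_i(\tau_i+\delta/4)$ have mean at least
$$\frac B8\min\Big(\frac\delta{4a},1\Big)\ge2\sqrt{\Lambda B}.$$
Both exceed $\sqrt{\Lambda B}$ with probability at least $1-2e^{-\Lambda/2}$. Since $\Phi_i$ is nonincreasing, $I_i$ then has length at most $\delta/2$.

Thus $i$ leaves the pool with probability at least $1/2$. As $|V\setminus G|\ge u/4$, each iteration multiplies the expected pool size by at most $7/8$. A phase therefore has $O(\log N)$ iterations in expectation. There are $O\{\log(NT)\}$ phases, because the algorithm stops once $n>T$.

**Cost.** Suppose all intervals are valid. Agents settled by an interval incur no further regret, and every undecided agent in phase $\delta$ has $|\tau_i|\le\delta$. Charge each iteration for its waiting time and for the whole future cost of its other adoptions. Each charge, including that of the final stop, is at most
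$$\delta Nn+4\delta T\min(k,u).$$

We have $k\le C\Lambda d\{1+r/(n\delta^2)+r/(u\delta^2)\}$ and
$$\delta\min\{u,\Lambda dr/(u\delta^2)\}\le\sqrt{\Lambda dr}.$$
With the chosen $n$, the charge is therefore at most
$$C\big\{\sqrt{\Lambda drNT}+T\sqrt{\Lambda dr}+\delta(N+\Lambda dT)\big\}.$$
Summing over iterations and phases proves the upper bound. ∎
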